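# Group Testing with a Limited Number of Put-Backs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error adaptive group testing of independent individuals with non-identical infection probabilities $p_i$. Near-optimal algorithms for this problem put inconclusive samples back into the population and pool them again. We ask how many tests are needed if no sample may be put back more than $m-1$ times. For every fixed $m$, we show that the minimum expected number of tests is
$$H(\boldsymbol X)+\kappa\sum_i p_i\log^{(m)}\frac1{p_i}+O(\mu+1),\qquad \kappa=\frac1{\log_2\varphi}-1=0.4404\ldots,$$
where $H(\boldsymbol X)$ is the entropy, $\mu=\sum_i p_i$, $\varphi$ is the golden ratio, and $\log^{(m)}$ is the $m$-fold iterated logarithm. We give an explicit algorithm and a converse that holds for all adaptive algorithms under this constraint. At prevalence $p$, it follows that $(1+o(1))\log^*(1/p)$ put-backs are necessary and sufficient to stay within a constant number of tests per defective of the entropy.

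## I. Introduction

Group testing, which goes back to Dorfman [1], identifies the defective members of a population by testing pooled samples. A pool tests positive exactly when it contains a defective. In the adaptive setting each pool may depend on earlier results, and the expected number of tests is at least the entropy $H(\boldsymbol X)$ of the infection statuses. See [2] for a survey.

Suppose that a contaminated set is divided in two and the left part tests positive. The right part is then inconclusive, and there are two ways to deal with it. We can test it separately, which wastes nearly a whole test if it is small. Or we can put it back into the population and pool it later with other samples.

For independent, non-identical probabilities, Li et al. [3] take the first option and prove the bound $2H(\boldsymbol X)+6\mu$, where $\mu$ is the expected number of defectives. Doger and Ulukus [4] take the second and prove the bound $H(\boldsymbol X)+3\mu+1$. They remark that their first-stage sets are then no longer disjoint, and their algorithm places no cap on the number of these sets that contain a given sample.

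This overlap has a cost of its own. Subdividing a pool involves only samples that are already together, whereas a put-back moves a sample to a new batch. We therefore ask how much overlap is needed, and how many tests are lost when less is allowed.

### A. Related Works

Algorithms that never put a sample back are called *hierarchical* [5], [6]. Malinovsky, Haber and Albert [7] compute the best order-preserving hierarchical algorithm for non-identical probabilities by dynamic programming. Armendáriz et al. [8] optimize hierarchical schemes with equal subpools. Zimmerman [9] observed a Fibonacci pattern in optimal hierarchical schemes for identical probabilities, and Goodrich and Hirschberg [10] analyze splitting in the golden ratio. The golden ratio is thus expected when put-backs are forbidden. It reflects Shannon's capacity formula [11] for two letters of costs 1 and 2.

At the other extreme, Hwang [12], Kealy, Johnson and Piechocki [13], and [4] regroup inconclusive samples without a fixed limit. For identical probabilities, sharper analyses of this approach appear in [14], [15]. We are not aware of earlier results on the trade-off between the two extremes.

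Limiting the number of *tests* per sample is a different and much stronger restriction, whose cost is polynomial in $1/p$ [16]. Trade-offs involving iterated logarithms are known for the number of rounds in communication complexity [17]. Here the number of stages is unrestricted.

### B. Our Contributions

We define the overlap of an arbitrary adaptive algorithm, and determine the optimal expected number of tests at overlap $m$ up to $O(\mu\log(2m)+1)$ (Theorem 1). The result holds for every probability vector with entries in $(0,\frac12]$.

With no put-back, the optimal coefficient of the entropy is $1.4404\ldots$, which improves the coefficient 2 of [3]. A single put-back brings the coefficient down to 1 and leaves an excess of $\kappa\log\log(1/p_i)$ tests per defective. Each further put-back applies one more logarithm to the excess.

The main work is the converse. Once put-backs are allowed, an algorithm may mix unresolved samples from several contaminated pools, and the posterior distribution is no longer simple. We handle this by following each defective from the first test in which it is the only defective.

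## II. System Model

The population is $\mathcal P=\{1,\dots,n\}$. The statuses $X_i$ are independent, with $\mathbb P(X_i=1)=p_i\in(0,\frac12]$, and $\mathcal D$ is the set of defectives. We write $\mu_{\mathcal S}=\sum_{i\in\mathcal S}p_i$ and $\mu=\mu_{\mathcal P}$. A set is *contaminated* if it meets $\mathcal D$. Logarithms are in base 2, $\log_+x=\max\{0,\log x\}$ with $\log_+0=0$, and $h$ is the binary entropy function.

An algorithm adaptively chooses nonempty pools $\mathcal S_1,\dots,\mathcal S_T$ and observes $Y_t=\mathbb 1\{\mathcal S_t\cap\mathcal D\ne\emptyset\}$. It must always recover $\mathcal D$ exactly.

**Definition 1.** At any moment, the *cell* of test $s$ is the set of items whose most recent pool is $\mathcal S_s$. Test $t$ is a *split* of $s$, and $s$ is its *parent*, if $\mathcal S_t$ lies inside the cell of $s$ just before test $t$. A test that is not a split is a *root*. An algorithm has *overlap at most $m$* if, for every $\mathcal D$, each item belongs to at most $m$ roots.

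The first pool of an item is a root, and every later root containing it counts as a put-back. Overlap 1 means that items are pooled together only if they have identical test histories, which is the usual definition of a hierarchical algorithm [7]. In the algorithm of [4], only the first-stage tests of the saturated sets can be roots.

Let $T_m$ be the minimum of $\mathbb E[T]$ over algorithms of overlap at most $m$. Randomized algorithms are mixtures of deterministic ones, so we consider only the latter. We define
$$\lambda_0(p)=\frac1p,\qquad \lambda_k(p)=\log_+\lambda_{k-1}(p),\qquad \Lambda_m=\sum_i p_i\lambda_m(p_i).$$
With $\varphi=(1+\sqrt5)/2$, we have $\varphi^{-1}+\varphi^{-2}=1$ and $(1+\kappa)\log\varphi=1$. We will also use $\log_+x\le0.531x$ for $x\ge0$.

## III. Algorithms and Analysis

### A. Golden-Then-Binary Laminar Algorithm

The algorithm runs in at most $m$ rounds. The first round treats $\mathcal P$, and each later round treats the items put back in the previous one. Consider a round with population $\mathcal Q$ and $k$ rounds remaining, including the current one. Give item $i$ the threshold
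$$r_i=16\max\{1,\lambda_{k-1}(p_i)\},\qquad\text{so that}\qquad \log r_i=4+\lambda_k(p_i).$$

We partition $\mathcal Q$ by the Max-to-Min Greedy Saturation of [4]. That is, we take items in order of decreasing $p_i$, and close the current set as soon as $\prod(1-p_i)\le\frac12$. Every closed set satisfies $\frac12\le\mu_{\mathcal S}\le1$ [4, Lemmas 1 and 2], and a last unclosed set has $\mu_{\mathcal S}<\ln2$. There are therefore at most $2\mu_{\mathcal Q}+1$ sets.

For each set we build a tree by the midpoint method of Gilbert and Moore [18], with unequal cuts as in [19]. Lay the items in order along $[0,1)$ as adjacent segments of lengths $p_i$, and place each item at the midpoint of its segment. A node is a half-open interval $I$, and $\mathcal S(I)$ is the set of items placed in it. The top node is $[0,1)$.

A node is *internal* if it holds at least two items. An internal node is *wide* if $|I|r_j>1$ for some $j\in\mathcal S(I)$, and *narrow* otherwise. A wide node is cut into a left child $L$ of length $\varphi^{-2}|I|$ and a right child $R$ of length $\varphi^{-1}|I|$. A narrow node is cut in half.

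We test the whole set, and if it is positive we call Descend$([0,1))$. The procedure Descend$(I)$ is as follows.

1. If $I$ holds one item, declare that item defective.
2. Otherwise, if one child holds no item, call Descend on the other child.
3. Otherwise, test $\mathcal S(L)$.
   - If it is negative, call Descend$(R)$.
   - If it is positive and $I$ is wide, call Descend$(L)$. Then test $\mathcal S(R)$, and call Descend$(R)$ if it is positive.
   - If it is positive and $I$ is narrow, call Descend$(L)$ and put $\mathcal S(R)$ back.

Items in negative pools are declared defectless.

### B. Example Run

Let all $p_i=2^{-16}$ and $m=2$. In the first round $r_i=256$. The algorithm makes golden cuts and tests inconclusive right children until the interval has length at most $1/256$. Below this length it halves and puts right children back. An item is put back only if its short interval holds another defective, which has probability below $1/128$. The second round makes golden cuts all the way down, but it treats only this small fraction of the population.

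### C. Expected Number of Tests

**Lemma 1.** *The algorithm has zero error and overlap at most $m$, and*
$$\mathbb E[T]\le H(\boldsymbol X)+\kappa\Lambda_m+17\mu+4 .$$
*For $m=1$ it also satisfies $\mathbb E[T]\le(1+\kappa)H(\boldsymbol X)+4\mu+1$.*

**Proof.** The outermost items of an internal node are at distance at least $\mu_{\mathcal S(I)}/2$, so
$$\mu_{\mathcal S(I)}<2|I|.\tag{1}$$
When $k=1$ we have $r_j=16/p_j$, so by (1) every internal node is wide and nothing is put back. Hence all items are classified.

Descend$(I)$ is called only on contaminated sets whose items share their most recent pool. All of its tests are therefore splits, and each item joins at most one root per round.

At the end of a round, every positive pool contains a declared defective. The outcomes thus say nothing about the items put back, and these remain independent with their original probabilities.

We charge the tests made in step 3 at node $I$ to the leftmost defective $i$ of $\mathcal S(I)$, which is declared in this round. Let $\rho=\log(|I|/|I'|)$, where $I'$ is the child holding $i$. Then $\rho\le2\log\varphi<1.39$. The charge is at most $\rho$ at a narrow node and at most $(1+\kappa)\rho$ at a wide node.

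By (1), the sum of $\rho$ over the internal nodes holding $i$ is at most $\log(2/p_i)+2\log\varphi$. The sum over those with $|I|r_i>1$ is at most $\log r_i+1.39$. Any other wide node holding $i$ is *mixed*, meaning that it holds items $i,j$ with $|I|r_i\le1<|I|r_j$. Apart from the surcharges $\kappa\rho$ at mixed nodes, item $i$ is therefore charged at most
$$\log(1/p_i)+\kappa\lambda_k(p_i)+4.77 .$$

The ancestors of a wide node are wide, so its length is $\varphi^{-a}$ for an integer $a\ge0$. Nodes of equal length are disjoint, and the thresholds are nondecreasing from left to right. Hence a tree has at most one mixed node of each length. By (1), the expected number of contaminated mixed nodes in a tree is at most $\sum_{a\ge0}\min\{1,2\varphi^{-a}\}=4$. Their surcharges and the first test of the set cost at most $4\cdot1.39\kappa+1<3.45$ in expectation.

Item $i$ is put back only if the first narrow node holding it is contaminated. By (1), the probability $\pi_i$ that it is put back is at most $2/r_i$. The probability that it is declared defective in this round is $p_i(1-\pi_i)$.

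We now show by induction on $k$ that the remaining rounds cost at most
$$\sum_{i\in\mathcal Q}p_i\big(\log(1/p_i)+\kappa\lambda_k(p_i)+18\big)+3.45.\tag{2}$$
A further round takes place with probability at most $\mu_{\mathcal Q}$, and never if $k=1$. The total cost is thus at most
$$\sum_{i\in\mathcal Q}p_i\Big(\log\frac1{p_i}+\kappa\lambda_k(p_i)+4.77+6.9+3.45+\pi_i\big(\kappa\lambda_{k-1}(p_i)+18\big)\Big)+3.45 .$$
The term containing $\pi_i$ is at most $(\kappa+18)/8<2.31$, which proves (2).

For $p\le\frac12$ we have $p\log(1/p)+p\le h(p)$, so (2) gives the first bound. For $m=1$, each defective is charged at most $(1+\kappa)\log(2/p_i)+2$, and there are at most $2\mu+1$ sets. This gives the second bound. ∎

## IV. Bounds

Fix any algorithm of overlap at most $m$. Call an item *cleared* once it has been in a negative pool. Deleting cleared items from later pools, and skipping pools that become empty, changes no outcome and turns no split into a root. We may therefore assume that cleared items are never tested again.

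Every parent is then positive, and the negative pools are disjoint. Every defectless item is eventually cleared, since otherwise changing its status would change no outcome. The *ancestors* of a test are its parent, the parent of its parent, and so on.

Let $o_i=p_i/(1-p_i)\le2p_i$, and let $o(\mathcal A)=\sum_{i\in\mathcal A}o_i$.

### A. Tests with a Single Defective

For $d\in\mathcal D$, let $b(d)$ be the first $t$ with $\mathcal S_t\cap\mathcal D=\{d\}$. We call the tests $b(d)$ *marked*, and write $M_t$ for the indicator that $t$ is marked. Marks are used only in the analysis. The first lemma is a discrete form of the Mecke insertion formula.

**Lemma 2.** *Each $b(d)$ exists, and for every function $f$,*
$$\mathbb E\sum_{d\in\mathcal D}f(d;\mathcal S_1,\dots,\mathcal S_{b(d)})=\mathbb E\sum_{t:\,Y_t=0}\ \sum_{i\in\mathcal S_t}o_i\,f(i;\mathcal S_1,\dots,\mathcal S_t).$$

**Proof.** Let $i\notin\mathcal A$, and suppose that $i$ is cleared at time $c$ when the defective set is $\mathcal A$. Every earlier pool containing $i$ meets $\mathcal A$. The run on $\mathcal A\cup\{i\}$ therefore uses the same first $c$ pools and has $b(i)=c$. Multiply by $\mathbb P(\mathcal D=\mathcal A\cup\{i\})=o_i\,\mathbb P(\mathcal D=\mathcal A)$, and sum over $\mathcal A$ and $i$. ∎

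**Lemma 3.** *Fix $Y_1,\dots,Y_t$. Let $b=s_0,\dots,s_r\le t$ be positive tests, each after the first being a split of the previous one. Let $\mathcal C$ be the cell of $s_r$ after test $t$. Given also that $M_b=1$ and that $\mathcal C$ is contaminated, the defective in $\mathcal C$ is item $i$ with probability $o_i/o(\mathcal C)$.*

**Proof.** Let $\mathcal D$ satisfy the conditions, with $\mathcal D\cap\mathcal S_b=\{d\}$. Let $d'\in\mathcal C\setminus\{d\}$, and let $\mathcal D'=(\mathcal D\setminus\{d\})\cup\{d'\}$.

A pool before $b$ that contains $d$ or $d'$ is positive, since neither item has been cleared. Its only defective cannot be $d$, so it meets $\mathcal D\setminus\{d\}$. Among the tests $b,\dots,t$, the items $d$ and $d'$ belong to exactly the same ones, namely $s_0,\dots,s_r$.

Hence $\mathcal D'$ gives the same first $t$ outcomes and has $b(d')=b$. This exchange is reversible, and it multiplies the probability by $o_{d'}/o_d$. ∎

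Let $A_t$ be the list of the values $M_b$ for the ancestors $b$ of $t$. A positive descendant of a marked test has the same single defective, so it is not marked. Thus at most one ancestor of $t$ is marked, and $M_b=1$ for an ancestor $b$ determines $A_t$. Define
$$q_t=\mathbb P(Y_t=1\mid Y_{<t},A_t),\qquad \Theta=\sum_bH(M_b\mid Y_{\le b}).$$
For $t>T$ we set $Y_t=M_t=0$ and let $A_t$ be empty. Sums over tests run over $t\le T$.

**Lemma 4.** $\ \mathbb E[T]-H(\boldsymbol X)\ge\mathbb E\sum_t\big(1-h(q_t)\big)-\Theta$.

**Proof.** The outcomes and $\boldsymbol X$ determine each other, so
$$H(\boldsymbol X)=\sum_tH(Y_t\mid Y_{<t})=\mathbb E\sum_th(q_t)+\sum_tI(A_t;Y_t\mid Y_{<t}).$$
Given $Y_{<t}$, the ancestors of $t$ are fixed. Apply the chain rule along them, starting from the root, and add the nonnegative terms for the other $b<t$. This gives
$$I(A_t;Y_t\mid Y_{<t})\le\sum_{b<t}I(M_b;Y_t\mid Y_{<t},A_b).$$
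For fixed $b$, the terms with $t>b$ add up to $I(M_b;Y_{>b}\mid Y_{\le b},A_b)\le H(M_b\mid Y_{\le b})$. ∎

Call test $t$ *balanced* if $\frac1{16}\le q_t\le\frac{15}{16}$, and *skewed* otherwise. Suppose that membership in a class of tests is determined by $(Y_{<t},A_t)$. Then the expected number of its balanced tests is at most 16 times the expected number of its positive tests, and likewise for its negative tests.

We will use two inequalities:
$$1-h(q)+q\ge\kappa h(q)\quad\text{for all }q,\tag{3}$$
$$1-h(q_t)\ge\kappa h(q_t)+\tfrac12\quad\text{for skewed }t.\tag{4}$$
Inequality (3) holds because $h(q)\le q\log\varphi^2+(1-q)\log\varphi$. Inequality (4) holds because $(1+\kappa)h(\frac1{16})<\frac12$.

### B. Inconclusive Sets

We now attach a fee to each put-back. An item that has so far been in $j$ roots, where $1\le j\le m$, has
$$\ell_i=\ell_{i,j}=\tfrac15\lambda_{m-j}(p_i),\qquad\text{and weight}\qquad w_i=o_i\ell_i\le\tfrac25 .$$
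We write $w(\mathcal A)=\sum_{i\in\mathcal A}w_i$. When such an item joins another root, it pays its current weight as a *fee*. Let $F$ be the total fee paid by defectless items, and let $J(d)$ be the number of roots containing $d$ among the tests $1,\dots,b(d)$. By Lemma 2,
$$\mathbb E[F]=\mathbb E\sum_{d\in\mathcal D}\ \sum_{1\le j<J(d)}\ell_{d,j}.\tag{5}$$

At each marked test $b(d)$ we start a *search*, defined as follows.

- The search has a *head*, which is initially $b(d)$. Its *cell* $\mathcal C$ is the cell of its head.
- A split $t$ of the head of a running search is a *search split*. It is *heavy* if $w(\mathcal C\setminus\mathcal S_t)\ge1$, and *light* otherwise.
- A positive search split replaces the head. A negative light split stops the search.
- The first split of a replaced head after its replacement, if there is one, is a *cleanup*.

The only defective in the pool of any head of this search is $d$, so different searches have different heads. A cleanup is not a search split. It is surely negative, because $d$ left the cell when the head was replaced, and so it has $q_t=0$. Whether $t$ is a heavy split, a light split or a cleanup is determined by $(Y_{<t},A_t)$.

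Let $N$ be the number of skewed tests that are not cleanups, and let
$$\Gamma=\mathbb E\sum_{d\in\mathcal D}\log_+\frac1{o(\mathcal S_{b(d)})}.$$

**Lemma 5.** $\ \mathbb E\sum_t\big(1-h(q_t)\big)\ge\kappa\Lambda_m+\frac12\mathbb E[N]-\kappa\Gamma-12\mu$.

**Proof.** Let $F_1$ be the fees paid by defectless items on leaving the cells of replaced heads. Let $F_2$ be the fees they pay on leaving the cells of running searches. Then $F_1+F_2\le F$. Write $B=\mathbb E\sum h(q_t)$, where the sum is over search splits.

*Step 1: the cost of search splits.* A positive heavy split leaves uncleared defectless items of total weight at least 1 in the cell of the replaced head. Each of them must be tested again. Either that head receives a cleanup, or all of these items leave its cell through roots and pay their fees. Hence
$$\mathbb E\sum_{t\text{ heavy}}q_t\le\mathbb E[\#\text{cleanups}]+\mathbb E[F_1].\tag{6}$$
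Each search has at most one negative light split, so the expected number of balanced light splits is at most $16\mu$.

We bound $1-h(q_t)$ from below according to the type of $t$:

- It equals 1 for a cleanup.
- For any other skewed test, we use (4).
- For a balanced heavy split, we use (3).
- For a balanced light split, it is at least $\kappa h(q_t)-\kappa$.
- For all remaining tests, it is at least 0.

Adding these bounds, and using (6) and $16\kappa<8$, we get
$$\mathbb E\sum_t\big(1-h(q_t)\big)\ge\kappa B+\tfrac12\mathbb E[N]-\mathbb E[F_1]-8\mu.\tag{7}$$

*Step 2: the progress that searches must make.* Give the search for $d$ the potential $\log(1+\ell_d\,o(\mathcal C))$ while $d\in\mathcal C$, and potential 0 once $d$ has left $\mathcal C$. The value $\ell_d$ does not change while $d$ stays in $\mathcal C$. The expected sum of the initial potentials is
$$\Phi=\mathbb E\sum_{d\in\mathcal D}\log\big(1+\ell_{d,J(d)}\,o(\mathcal S_{b(d)})\big).$$
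Only roots and the splits of the head can change the cell of a search. In each case below, we condition on the past outcomes and on $M_b=1$, where $b$ is the start of the search.

Consider a search split $t$. Let $a$ be the conditional probability that $d\in\mathcal C$, and let $x=o(\mathcal S_t)/o(\mathcal C)$. By Lemma 3, $q_t=ax$. The potential drops by at most $\log\frac1x$ if $d\in\mathcal S_t$, and by at most $\log\frac1{1-x}$ if $d\in\mathcal C\setminus\mathcal S_t$. By concavity, the expected drop is at most $a\,h(x)\le h(q_t)$.

Next consider a root that removes $\mathcal U$ from $\mathcal C$, and let $u=o(\mathcal U)/o(\mathcal C)$. Given $d\in\mathcal C$, Lemma 3 bounds the expected drop by
$$\sum_{i\in\mathcal U}\frac{o_i}{o(\mathcal C)}\log\big(1+\ell_i\,o(\mathcal C)\big)+(1-u)\log\frac1{1-u}\le\big(w(\mathcal U)+u\big)\log e .$$
Here $u$ is the conditional probability that $d\in\mathcal U$, and $w(\mathcal U)\le w(\mathcal U\setminus\{d\})+\frac25\mathbb 1\{d\in\mathcal U\}$. The event $d\in\mathcal U$ occurs at most once per search. The total expected drop at roots is thus at most $(\mathbb E[F_2]+\frac75\mu)\log e$.

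Finally consider the end of a search. If it is stopped, then $w(\mathcal C)<1$. By Lemma 3 and Jensen's inequality, its expected remaining potential is at most $\log(1+w(\mathcal C))\le1$. If it is still running when the algorithm ends, then $\mathcal C\subseteq\{d\}$, because all defectless items have been cleared. Its potential is again at most 1.

Altogether, $\Phi\le B+(\mathbb E[F_2]+\frac75\mu)\log e+\mu$. Since $\kappa\log e<0.64$, this gives
$$\kappa\Phi\le\kappa B+\mathbb E[F_2]+2\mu.\tag{8}$$

*Step 3: comparing fees with potentials.* Since $1+\ell x\ge(1+\ell)\min\{1,x\}$, identity (5) gives
$$\kappa\Phi-\mathbb E[F]\ge\mathbb E\sum_{d\in\mathcal D}\Big(\kappa\log(1+\ell_{d,J(d)})-\sum_{1\le j<J(d)}\ell_{d,j}\Big)-\kappa\Gamma.\tag{9}$$
Fix $d$, write $\lambda_j$ for $\lambda_j(p_d)$, and put $k=m-J(d)+1$. Then $\log(1+\ell_{d,J(d)})\ge\lambda_k-\log5$. Also $\kappa(\lambda_j-\lambda_{j+1})\ge0.469\,\kappa\lambda_j\ge\frac15\lambda_j$, so
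$$\sum_{1\le j<J(d)}\ell_{d,j}=\frac15\sum_{j=k}^{m-1}\lambda_j\le\kappa(\lambda_k-\lambda_m).$$
Each summand in (9) is therefore at least $\kappa\lambda_m(p_d)-2$. Hence $\kappa\Phi-\mathbb E[F]\ge\kappa\Lambda_m-2\mu-\kappa\Gamma$. Combining this with (7) and (8) proves the lemma. ∎

### C. Locating the Marked Tests

It remains to bound $\Gamma$ and $\Theta$. We control both through
$$K=\mathbb E\sum_tg\big(o(\mathcal S_t)\big),\qquad g(x)=\min\{1,\sqrt x\}.$$

**Lemma 6.** $\ K\le224\,m\mu+2\,\mathbb E[N]$.

**Proof.** Call a split *early* if its parent has no earlier positive split. Call every other test, including every root, an *opener*.

We first show that there are at most $m|\mathcal D|$ positive openers. From each one, follow positive early splits until reaching a positive test that has no positive split. Different openers lead to different endpoints. Splits of the same parent are disjoint, so the endpoints under one root are disjoint contaminated subsets of that root. Each defective is in at most $m$ roots, and the claim follows.

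Call $t$ *regular* if it is a balanced early split with $o(\mathcal S_t)\le1$. A test that is neither regular nor a cleanup is of one of three kinds:

- It is one of the $N$ skewed tests.
- It is a balanced opener. The expected number of these is at most $16m\mu$.
- It is balanced and has $o(\mathcal S_t)>1$. Negative pools are disjoint and $o(\mathcal P)\le2\mu$, so the expected number of these is at most $32\mu$.

Let $\gamma(x)=\min\{2,\sqrt x\}$. Let $V$ be the sum of $\gamma(o(\mathcal C))$ over the cells $\mathcal C$ of the positive tests that so far have no positive split. Initially $V=0$, and always $V\ge0$. Only a positive opener can increase $V$, and it does so by at most 2.

Let $t$ be regular, let $\mathcal C_t$ be the cell of its parent just before $t$, and let $x=o(\mathcal S_t)/o(\mathcal C_t)$. The term $\gamma(o(\mathcal C_t))$ of $V$ becomes $\gamma(o(\mathcal S_t))$ with probability $q_t$, and $\gamma(o(\mathcal C_t\setminus\mathcal S_t))$ otherwise. If $o(\mathcal C_t)\le4$, it is multiplied in expectation by
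$$q_t\sqrt x+(1-q_t)\sqrt{1-x}\le\sqrt{q_t^2+(1-q_t)^2}\le1-q_t(1-q_t)\le\tfrac{31}{32}.$$
If $o(\mathcal C_t)>4$, it is multiplied in expectation by at most $1-q_t/2\le\frac{31}{32}$. Therefore
$$\mathbb E\sum_{t\text{ regular}}\gamma\big(o(\mathcal C_t)\big)\le64\,m\mu .$$

For each test $t$ that is not a cleanup, put $c_t=\gamma(o(\mathcal C_t))$ if $t$ is regular, and $c_t=1$ otherwise. Then $g(o(\mathcal S_t))\le c_t$. Match each cleanup with the search split $t$ that replaced its parent as head. This matching is injective. The pool of the cleanup lies in the cell that $t$ divided, so its term in $K$ is also at most $c_t$. Hence
$$K\le2\,\mathbb E\sum_tc_t\le2\big(64m\mu+16m\mu+32\mu+\mathbb E[N]\big).\qquad∎$$

**Lemma 7.** *For $0<\varepsilon\le\frac12$, we have $\kappa\Gamma+\Theta\le4\mu\log(1/\varepsilon)+5\varepsilon K$.*

**Proof.** For $0<x\le1$,
$$x\log\frac1x=2x\log\frac1\varepsilon+2x\log\frac\varepsilon{\sqrt x}\le2x\log\frac1\varepsilon+2\varepsilon\sqrt x .$$
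By Lemma 2,
$$\Gamma=\mathbb E\sum_{t:\,Y_t=0}o(\mathcal S_t)\log_+\frac1{o(\mathcal S_t)}\qquad\text{and}\qquad\mathbb E\sum_{t:\,Y_t=0}o(\mathcal S_t)=\mu .$$
Hence $\Gamma\le2\mu\log(1/\varepsilon)+2\varepsilon K$.

We bound each term of $\Theta$ by the cross-entropy of the prediction that $M_b=1$ with probability $\beta_b=\varepsilon\min\{1,o(\mathcal S_b)\}$. A marked test contributes $\log(1/\varepsilon)+\log_+(1/o(\mathcal S_b))$. An unmarked test contributes $-\log(1-\beta_b)\le2\varepsilon g(o(\mathcal S_b))$. Thus $\Theta\le\mu\log(1/\varepsilon)+\Gamma+2\varepsilon K$. The lemma follows because $1+\kappa<1.45$. ∎

### D. Matching Bounds on the Total Number of Tests

**Theorem 1.** *For every $m\ge1$ and all $p_1,\dots,p_n\in(0,\frac12]$,*
$$-(67+4\log m)\,\mu\ \le\ T_m-H(\boldsymbol X)-\kappa\sum_ip_i\lambda_m(p_i)\ \le\ 17\mu+4 .$$

**Proof.** The upper bound is Lemma 1. For the lower bound, Lemmas 4 and 5 give
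$$\mathbb E[T]-H(\boldsymbol X)\ge\kappa\Lambda_m+\tfrac12\mathbb E[N]-12\mu-(\kappa\Gamma+\Theta).$$
Lemmas 6 and 7, with $\varepsilon=1/(32m)$, give
$$\kappa\Gamma+\Theta\le(20+4\log m)\mu+35\mu+\tfrac5{16}\mathbb E[N].$$
Substituting the second inequality into the first completes the proof. ∎

**Corollary 1.** *The optimal hierarchical algorithm satisfies*
$$\frac{H(\boldsymbol X)}{\log\varphi}-68\mu\le T_1\le\frac{H(\boldsymbol X)}{\log\varphi}+4\mu+1 .$$

**Proof.** For the lower bound, use Theorem 1 and $\Lambda_1\ge H(\boldsymbol X)-\mu\log e$. The upper bound is in Lemma 1. ∎

Let $\log^*x$ be the number of times that $\log$ must be applied to $x$ to reach a value at most 1.

**Corollary 2.** *If $m\ge\log^*(1/\min_ip_i)$, then $T_m\le H(\boldsymbol X)+18\mu+4$. Conversely, let all $p_i=p$ and fix a constant $c>0$. If $T_m\le H(\boldsymbol X)+c\mu$, then $m\ge(1-o(1))\log^*(1/p)$ as $p\to0$, uniformly in $n$.*

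**Proof.** In the first case $\Lambda_m\le\mu$. In the second case, Theorem 1 gives $\kappa\lambda_m(p)\le c+67+4\log m$. Hence
$$\log^*(1/p)\le m+\log^*\frac{c+67+4\log m}{\kappa}.$$
This forces $m\to\infty$ as $p\to0$, and the last term is then $o(m)$. ∎

## V. Numerical Results

The table evaluates $\kappa\lambda_m(p)$, the leading term of the excess number of tests per defective when all probabilities equal $p$. The entries come from the formula and are not simulations.

| Put-backs allowed | $p=2^{-8}$ | $p=2^{-16}$ | $p=2^{-32}$ |
|---|---|---|---|
| 0 | 3.52 | 7.05 | 14.09 |
| 1 | 1.32 | 1.76 | 2.20 |
| 2 | 0.70 | 0.88 | 1.02 |
| 3 | 0.29 | 0.44 | 0.54 |

In the leading term, the first put-back gives most of the benefit. The table shows only this trend. We have not optimized the constants multiplying $\mu$ in Theorem 1, and at these prevalences they exceed the entries. When put-backs are unlimited, the bound of [4] has a smaller additive term than Corollary 2.

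We do not determine the exact term of order $\mu$, or how it depends on $m$. For $m=1$, Corollary 1 agrees with the Fibonacci pattern conjectured in [9], but it does not prove that exact conjecture.

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 14(4):436–440, 1943.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, 15(3–4):196–392, 2019.

[3] T. Li, C. L. Chan, W. Huang, T. Kaced, and S. Jaggi, "Group testing with prior statistics," *IEEE ISIT*, 2014. arXiv:1401.3667.

[4] M. Doger and S. Ulukus, "Group testing with non-identical infection probabilities," arXiv:2108.12418, 2021.

[5] M. Sobel and P. A. Groll, "Group testing to eliminate efficiently all defectives in a binomial sample," *Bell Syst. Tech. J.*, 38(5):1179–1252, 1959.

[6] F. K. Hwang, C. G. Pfeifer, and P. Enis, "An optimal hierarchical procedure for a modified binomial group-testing problem," *J. Amer. Statist. Assoc.*, 76, 1981.

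[7] Y. Malinovsky, G. Haber, and P. S. Albert, "An optimal design for hierarchical generalized group testing," arXiv:1808.03201.

[8] I. Armendáriz, P. A. Ferrari, D. Fraiman, J. M. Martínez, and S. Ponce Dawson, "Group testing with nested pools," arXiv:2005.13650.

[9] S. Zimmerman, "Detecting deficiencies: An optimal group testing algorithm," arXiv:1403.6453.

[10] M. T. Goodrich and D. S. Hirschberg, "Improved adaptive group testing algorithms with applications to multiple access channels and dead sensor diagnosis," *J. Comb. Optim.*, 15(1):95–121, 2008.

[11] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, 27, 1948.

[12] F. K. Hwang, "A method for detecting all defective members in a population by group testing," *J. Amer. Statist. Assoc.*, 67(339):605–608, 1972.

[13] T. Kealy, O. Johnson, and R. Piechocki, "The capacity of non-identical adaptive group testing," *Allerton Conference*, 2014. arXiv:1409.8653.

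[14] N. Zaman and N. Pippenger, "Asymptotic analysis of optimal nested group-testing procedures," *Probab. Eng. Inf. Sci.*, 30(4):547–552, 2016.

[15] M. Aldridge, "Rates of adaptive group testing in the linear regime," arXiv:1901.09687.

[16] N. Tan and J. Scarlett, "Improved bounds and algorithms for sparsity-constrained group testing," arXiv:2004.03119.

[17] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," *IEEE FOCS*, 2013.

[18] E. N. Gilbert and E. F. Moore, "Variable-length binary encodings," *Bell Syst. Tech. J.*, 38(4):933–967, 1959.

[19] K. Mehlhorn, "An efficient algorithm for constructing nearly optimal prefix codes," *IEEE Trans. Inf. Theory*, 26(5):513–517, 1980.
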